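# On the Recovery of Hidden Trajectories by Neural Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural controlled differential equation (NCDE) is usually trained on its terminal value alone. Bleistein and Guilloux (2024) observed that such a model can nevertheless reproduce the whole unobserved output trajectory of its teacher. We prove when this must happen, for fractional Brownian inputs with any Hurst exponent $H>1/4$. Without a time channel, a terminal error $\varepsilon$ forces an error $\varepsilon^{1-o(1)}$ at all times. This holds for every smooth student and teacher, however overparameterized or degenerate. With finitely many derivatives, the exponent loses a term of order dimension over smoothness, and this order is optimal. With a time channel, a single spare latent unit can destroy recovery. Without a spare unit, we prove a linear bound for generic shallow teachers, which covers the original experiment.

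## 1 Introduction

Many labels summarize a process that nobody watches. A tumor is measured at the end of a treatment, although its size during the treatment matters too. An NCDE (Kidger et al., 2020) fitted to such labels computes a latent state $z_t$ at every time, and hence a running prediction $\Phi^\top z_t$. The loss involves only $\Phi^\top z_1$, so it is unclear whether the earlier values mean anything.

**An unexplained observation.** Bleistein and Guilloux (2024, Section 6) train a student NCDE on the terminal outputs of a teacher driven by fractional Brownian motion (fBM). They report with surprise that the student follows the teacher almost perfectly on all of $[0,1]$. Their bounds concern the terminal risk and do not address this.

**Our setup.** We compare the error $e_t=\Phi^\top z_t-\Phi_\star^\top z_t^\star$ with the terminal error $\varepsilon=(\mathbb E e_1^2)^{1/2}$, and ask three questions.

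1. Does a small $\varepsilon$ force $\sup_t|e_t|$ to be small, whatever the training algorithm?
2. How much of the rate is lost, and what do overparameterization and sampling cost?
3. Does the usual practice of adding time as an input channel matter?

A change of measure cannot answer them, because a path stopped at $t<1$ and a full path have mutually singular laws.

**Contribution.** First, without a time channel, we prove that the entire trajectory is learned at almost the terminal rate (Theorem 4.1). No identifiability, ellipticity or Hörmander condition is needed. Second, for affine vector fields we obtain a linear bound that does not depend on the weights, and we find the optimal constant in the linear Brownian case (Theorem 4.3). Third, with a time channel, we show that recovery can fail as soon as the student has one more latent coordinate than the teacher (Proposition 5.1), and that it holds at equal dimension for nondegenerate shallow teachers (Theorem 5.2).

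**Overview.** Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat inputs without and with a time channel. All proofs are in the appendix.

## 2 Related works

**Risk bounds.** Marion (2023) and Bleistein and Guilloux (2024) bound the terminal risk of neural ODEs and NCDEs. Gusev et al. (2026) quantify the ambiguity that sparse sampling leaves in the terminal value. Hanson et al. (2021) control whole trajectories of recurrent networks, but train on output signals rather than terminal labels. To our knowledge, no earlier result bounds the trajectory error of an NCDE by its terminal risk.

**Identifiability.** Realization theory shows that minimal systems with the same input-output map are conjugate (Sussmann, 1977; Albertini and Sontag, 1993). It assumes exact agreement at all horizons. The proof of Theorem 5.2 borrows its conjugacy argument, but starts from approximate agreement at one horizon. Cohen-Karlik et al. (2023) obtain extrapolation in time for linear recurrent networks from the implicit bias of gradient methods. Li et al. (2026) reconstruct ODE trajectories from pairs of endpoint states, assuming local stable identifiability.

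**Harnack inequalities.** For $H=1/2$ and a fixed hypoelliptic system, parabolic Harnack inequalities compare expectations at two times (Kusuoka and Stroock, 1987). Their constants depend on a bracket condition. For the pair $(z,z^\star)$, that condition degenerates when the student becomes conjugate to the teacher, which is the regime of interest here.

**Borrowed tools.** Our retracing argument adapts the Cauchy–Schwarz bound on return probabilities of symmetric random walks (see Kesten, 1959). We combine it with the trace-rank inequality (see Alon, 2009), the angle between past and future (Helson and Szegő, 1960), and a low-rank form of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013). Our proof of the latter uses the reweighting of Maronna (1976). Low rank was used against distribution shift by Simchowitz et al. (2023). Reading Taylor coefficients off a small output is in the spirit of Norris' lemma (see Hairer and Pillai, 2013).

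## 3 Learning from Terminal Labels

Let $X$ be a $d$-dimensional fBM on $[0,1]$, with independent components, $X_0=0$ and $H\in(1/4,1)$. Equations are understood in the geometric rough path sense. They are Young equations for $H>1/2$ and Stratonovich equations for $H=1/2$.

**Definition 3.1.** The *student* and the *teacher* are the solutions of
$$dz_t=\mathbf G(z_t)\,dX_t\ \text{ in }\mathbb R^p,\qquad dz^\star_t=\mathbf G^\star(z^\star_t)\,dX_t\ \text{ in }\mathbb R^{p^\star},$$
with deterministic initial states and readouts $\Phi,\Phi_\star$. We write
$$e_t=\Phi^\top z_t-\Phi_\star^\top z^\star_t,\qquad \varepsilon^2=\mathbb E e_1^2,\qquad \bar p=p+p^\star\ge2 .$$

If the label is $\Phi_\star^\top z_1^\star$ plus independent centered noise, then $\varepsilon^2$ is the excess quadratic risk. The student may come from any training procedure, and probabilities refer to a fresh input.

**Assumption 1.** The fields $\mathbf G,\mathbf G^\star$, their derivatives up to order $2k$, the initial states and the readouts are bounded by $B$.

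**Neural vector fields.** A feed-forward field of fixed depth, with tanh activation on every layer and weights bounded in Frobenius norm, satisfies Assumption 1 for every $k$. The bound $B$ does not depend on the hidden widths.

**Learning with time series.** On a grid $D=\{0=t_0<\dots<t_K=1\}$ of mesh $|D|$, the fill-forward embedding turns the student into the *controlled ResNet*
$$z^D_{j}=z^D_{j-1}+\mathbf G(z^D_{j-1})(X_{t_j}-X_{t_{j-1}}),\qquad z_0^D=z_0.$$

**Memory of the input.** Set $\rho=|\cos\pi H|$, and let $N\in\{1,2,4,\dots\}$ be the smallest power of two with $N(1-\rho)\ge1$. Thus $N=1$ for Brownian motion, $N\le2$ for $H\in[1/3,2/3]$, and $N=4$ for $H=0.7$.

## 4 A Recovery Bound for NCDE

**Theorem 4.1.** *Let Assumption 1 hold with $k>14N^2\bar p$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sup_{0\le t\le1}|e_t|\le C\,\varepsilon^{\,1-14N^2\bar p/k},$$
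*where $C$ depends only on $H,d,\bar p,k,B,\delta$.*

For tanh networks, $k$ is arbitrary and the bound is $\varepsilon^{1-o(1)}$. The teacher need not belong to the student's class, and $p$ may be much larger than $p^\star$. We have not optimized the factor $14N^2$, but a loss of order $\bar p/k$ is necessary.

**Proposition 4.2.** *For $p=d+1$, $p^\star=1$ and $B$ large enough, Theorem 4.1 fails with any exponent larger than $1-\frac{\bar p-2}{4k+\bar p}$.*

For affine fields, the bound at a fixed time has no loss in the exponent and needs no constraint on the weights.

**Theorem 4.3.** *Let $\mathbf G$ and $\mathbf G^\star$ be arbitrary affine maps, $t\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$|e_t|\le\big(8(\bar p+1)^2/\delta\big)^N\varepsilon .$$
*If the fields are linear and $H=1/2$, then*
$$\mathbb E e_t^2\le\bar p\;\mathbb E e_1^2 .$$
*For $p,p^\star\ge2$, no smaller constant works for all $d$ and $t$.*

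Sampling adds a discretization bias.

**Corollary 4.4.** *In Theorem 4.1, suppose that $1/2<\alpha<H$. Let $e^D_j=\Phi^\top z^D_j-\Phi_\star^\top z^\star_{t_j}$ and $\varepsilon_D^2=\mathbb E(e_K^D)^2$. With probability at least $1-\delta$,*
$$\max_j|e^D_j|\le C\big(\varepsilon_D+|D|^{2\alpha-1}\big)^{1-14N^2\bar p/k},$$
*where $C$ depends also on $\alpha$, but not on $D$.*

**Outline of the proof.** Cut the input at $m=(1+t)/2$ into a past $x$ and a future $x'$. They interact only through the $\bar p$ latent coordinates at time $m$, so $e_1=F(x,x')$ is close to a kernel of low rank. Such a kernel, if small on average, is uniformly small on a product $A\times A'$ of two likely sets.

Now let the future retrace the past backwards. This pair is singular with respect to the data, but each of its two halves is typical, so it lies in $A\times A'$ with high probability. Retracing brings both models back to their states at time $t$, where the error is $e_t$. To make the bound uniform in $t$, we apply this argument to all Taylor coefficients of the error on a coarse grid.

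## 5 The Effect of a Time Channel

We now add terms $\mathbf G_0(z_t)\,dt$ and $\mathbf G_0^\star(z^\star_t)\,dt$ to the two models. Time cannot be retraced, and the conclusion changes.

**Proposition 5.1.** *For every teacher, there is a student with $p=p^\star+1$ such that $e_t=-(1-t)\tanh 1$ for all inputs. If the teacher is a shallow tanh model, so is the student.*

*Proof.* Copy the teacher and add a coordinate $w$ with $dw_t=\tanh(1)\,dt$, $w_0=-\tanh1$ and readout weight $1$. ∎

This student has zero terminal error. The example also works when both models are run on the same grid.

Consider now two controlled ResNets on the uniform grid with $K\ge4$ steps. The teacher's update for an increment $u\in\mathbb R^d$ is
$$\pi^\star(y,u)=y+K^{-1}\mathbf G_0^\star(y)+\mathbf G^\star(y)u .$$
The student's update $\pi$ is defined likewise, and $e_j$ denotes the error after $j$ steps.

**Assumption 2.** Every entry of $\mathbf G_0^\star$ and $\mathbf G^\star$ has the form $\tanh(a^\top y+b)$. Moreover:

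- (i) $\mathbf G^\star(z_0^\star)$ has rank $p^\star$;
- (ii) the Jacobian of $y\mapsto\mathbf G^\star(y)^\top\Phi_\star$ has rank $p^\star$ at some point.

If $d\ge p^\star$, conditions (i) and (ii) hold for Lebesgue-almost every teacher. Indeed, each follows from the nonvanishing of a minor that is analytic in the parameters. These minors are nonzero for $z_0^\star=0$, $\Phi_\star=(1,\dots,1)$ and $\mathbf G^\star_{li}(y)=\mathbf 1_{l=i}\tanh(y_i+1)$.

**Theorem 5.2.** *Let the teacher satisfy Assumption 2. Fix a student architecture with $p=p^\star$, tanh activation on every layer, and any depth and hidden widths. Let its parameters, including $\Phi$ and $z_0$, range over a compact set $\Theta$. For each $\delta\in(0,1)$ there is a constant $C$ such that, for every student in $\Theta$, with probability at least $1-\delta$,*
$$\max_{1\le j\le K}|e_j|\le C\,(\mathbb E e_K^2)^{1/2}.$$

The experiment of Bleistein and Guilloux (2024) has a time channel, $d=4$, $p=p^\star=3$, a uniform grid and a random shallow tanh teacher. With both models run on that grid, Theorem 5.2 shows that a sufficiently small terminal risk forces the recovery they saw. By Proposition 5.1, it would not do so with $p=4$.

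## 6 Conclusion

Without a time channel, terminal labels control the whole output trajectory of a smooth NCDE at almost the same rate. With one, the guarantee depends on the student having no latent coordinate to spare for a clock.

Our results have three limits. Theorem 4.1 needs many derivatives and does not cover ReLU fields. The constant in Theorem 5.2 is not explicit and may depend on the grid and the teacher. We have not treated a time channel with $d<p^\star$.

## References

- F. Albertini and E. Sontag. For neural networks, function determines form. *Neural Networks*, 1993.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- L. Bleistein and A. Guilloux. On the generalization and approximation capacities of neural controlled differential equations. *ICLR*, 2024. arXiv:2305.16791.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
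- E. Cohen-Karlik et al. Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*, 2023. arXiv:2210.14064.
- P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge, 2010. Cited as FV.
- R. Gusev, E. Romanenkova and A. Zaytsev. The information limits of neural controlled differential equations under sparse observations. arXiv:2611.03887, 2026.
- M. Hairer and N. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.*, 2013.
- J. Hanson, M. Raginsky and E. Sontag. Learning recurrent neural net models of nonlinear systems. *L4DC*, 2021.
- H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 1960.
- H. Kesten. Symmetric random walks on groups. *Trans. AMS*, 1959.
- P. Kidger, J. Morrill, J. Foster and T. Lyons. Neural controlled differential equations for irregular time series. *NeurIPS*, 2020.
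- S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, III. *J. Fac. Sci. Univ. Tokyo*, 1987.
- M. Lejeune-Jalabert and B. Teissier. Clôture intégrale des idéaux et équisingularité. *Ann. Fac. Sci. Toulouse*, 2008.
- J. Li, Y. Bai, X. Wang and Z. Zhang. Discovering hidden dynamics and reconstructing continuous-time evolution of black-box systems from endpoint-only observations. arXiv:2612.18727, 2026.
- S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, 1965.
- P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*, 2023.
- R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.
- E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *GAFA*, 2013.
- M. Simchowitz, A. Gupta and K. Zhang. Tackling combinatorial distribution shift: a matrix completion perspective. *COLT*, 2023.
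- H. Sussmann. Existence and uniqueness of minimal realizations of nonlinear systems. *Math. Systems Theory*, 1977.

---

Appendix A gathers facts on rough paths and low-rank kernels. Appendix B proves the results of Section 4, and Appendix C proves Theorem 5.2.

## A Mathematical background

### A.1 Rough differential equations

The pair $Z=(z,z^\star)$ solves $dZ=\sum_iV_i(Z)\,dX^i$ in $\mathbb R^{\bar p}$, and $e_t=h(Z_t)$ for a linear form $h$. For a word $I=(i_1,\dots,i_j)$, put $h_I=V_{i_1}\cdots V_{i_j}h$, and let $S^I_{s,t}$ be the corresponding iterated integral of $X$ on $[s,t]$. The empty word gives $h$ and $1$. We write $\phi_x$ for the flow along a path $x$.

Fix $\alpha\in(1/4,H)$. Let $\|x\|$ be the homogeneous $\alpha$-Hölder norm of the canonical lift of $x$, for the Carnot–Carathéodory distance. It is almost surely finite for fBM. It is monotone in the time interval, subadditive under concatenation and invariant under reversal.

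The lift is the limit in probability of the lifts of piecewise linear interpolations (FV, Chapter 15). Hence, almost surely, flows compose under concatenation and reversing a path inverts its flow. All kernels below are set to zero on paths with no lift.

We use the following standard facts. In (R1), (R2) and (R4), Assumption 1 holds with $k\ge4$, the driving path has norm at most $M$ on the interval concerned, and $C$ depends only on $\alpha,d,\bar p,k,B,M$.

- **(R1)** $|\phi_x(y)-y|\le C$, and the derivatives of $\phi_x$ of orders $1$ to $k$ are bounded by $C$ (FV, Sections 10.3 and 11.2).
- **(R2)** $\big|h(Z_t)-\sum_{|I|<k}h_I(Z_s)S^I_{s,t}\big|\le C(t-s)^{k\alpha}$ (the Euler estimate, FV, Section 10.3).
- **(R3)** The variables $\sup_t|S^I_{0,t}|$ are square integrable, and the $S^I_{0,1}$, $|I|<k$, are linearly independent in $L^2$. For independence, the support theorem (FV, Chapter 15) extends an almost sure linear relation to all smooth paths, whose signatures span the truncated tensor algebra.
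- **(R4)** If $\alpha>1/2$, then $\max_j|z_j^D-z_{t_j}|\le C|D|^{2\alpha-1}$ (convergence of the Euler scheme, FV, Section 10.3).

### A.2 Past and future of an fBM

For $0<m<T\le1$, the *cut of $[0,T]$ at $m$* is the pair
$$x=(X_s)_{0\le s\le m},\qquad x'=(X_{m+s}-X_m)_{0\le s\le T-m}.$$
The next lemma is classical, and we prove it for completeness.

**Lemma A.1.** *A finite linear combination of values of $x$ and one of values of $x'$ have correlation at most $\rho$ in absolute value.*

*Proof.* By independence of the components and Cauchy–Schwarz, we may take $d=1$. Move the cut to the origin. The two combinations are then $\int f\,dX$ and $\int g\,dX$, with step functions supported in $(-\infty,0]$ and $[0,\infty)$ respectively. Their covariance is
$$c_H\int_{\mathbb R}\psi(\xi)|\xi|^a\,d\xi,\qquad a=1-2H,\quad \psi(\xi)=\hat f(\xi)\hat g(-\xi).$$
The function $\psi$ is entire, and it is $O(|\xi|^{-2})$ in the closed upper half-plane. Since $|a|<1$, Cauchy's theorem gives $\int_{\mathbb R}\psi(\xi)(-i\xi)^a\,d\xi=0$. With $\vartheta=\pi a/2$, it follows that
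$$\int\psi\,|\xi|^a\,d\xi=\int\psi\,|\xi|^a\big(1-e^{-i\vartheta\operatorname{sgn}\xi}\cos\vartheta\big)\,d\xi .$$
The last factor has modulus $|\sin\vartheta|=\rho$, and Cauchy–Schwarz concludes. ∎

### A.3 Kernels of low rank

A kernel has *rank at most $R$* if $F(x,x')=\langle U(x),U'(x')\rangle$ for Borel maps $U,U'$ into $\mathbb R^R$.

**Lemma A.2.** *Let $U\in L^2(\mu)$ and $U'\in L^2(\mu')$. Every coupling $Q$ of $\mu$ and $\mu'$ satisfies $\mathbb E_Q|F|\le\sqrt R\,\|F\|_{L^2(\mu\otimes\mu')}$.*

*Proof.* After a linear change of both factors, which does not increase $R$, the coordinates of $U$ are orthonormal in $L^2(\mu)$. Then $\mathbb E|U|^2\le R$ and $\mathbb E|U'|^2=\|F\|^2_{L^2(\mu\otimes\mu')}$. Apply Cauchy–Schwarz to $|F|\le|U||U'|$. ∎

**Lemma A.3.** *Let $(x,x')$ be a cut and let $F$ have rank at most $R$. Let $\delta\in(0,1)$, $\eta>0$ and $\Gamma=(4R^2/\delta)^N$. Suppose that some event $\mathcal E$ satisfies*
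$$\mathbb P(\mathcal E^c)\le\Gamma^{-2},\qquad\mathbb E[F(x,x')^2\mathbf 1_{\mathcal E}]\le\eta^2 .$$
*Then there are Borel sets $A,A'$ with $\mathbb P(x\in A)\ge1-\delta$ and $\mathbb P(x'\in A')\ge1-\delta$ such that $|F|\le\Gamma\eta$ at every point of $A\times A'$.*

*Proof.* **Reweighting.** Set $U$ and $U'$ to zero on sets of probability at most $\delta/2$, so that they become bounded. Let $\Lambda=2R/\delta$ and $\beta>0$. For a positive definite matrix $\Sigma$, define $\omega_\Sigma\geq0$ by $\omega_\Sigma^2=\min(1,\Lambda/U^\top\Sigma^{-1}U)$. The map
$$\Sigma\mapsto\beta\,\mathrm{Id}+\mathbb E[\omega_\Sigma^2UU^\top]$$
is continuous and preserves the compact convex set $\{\beta\,\mathrm{Id}\preceq\Sigma\preceq\beta\,\mathrm{Id}+\mathbb EUU^\top\}$. By Brouwer's theorem it has a fixed point $\Sigma$, with weight $\omega$.

The variable $\omega^2U^\top\Sigma^{-1}U$ is at most $\Lambda$, equals $\Lambda$ on $\{\omega<1\}$, and has mean at most $R$. Hence $\mathbb P(\omega<1)\le\delta/2$.

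Construct $\Sigma',\omega'$ from $U'$ in the same way, and put $\tilde F=\omega\omega'\langle U,U'\rangle$. At every point,
$$|\tilde F|\le\Lambda\,\|\Sigma^{1/2}\Sigma'^{1/2}\|_{\rm op}\le L:=\Lambda\sqrt{\operatorname{tr}\Sigma\Sigma'} .$$
Let $g(0)$ be the mean of $\tilde F^2$ under the product of the marginal laws. Since $U,U'$ are bounded, $\operatorname{tr}\Sigma\Sigma'=g(0)+O(\beta)$. We choose $\beta$ so that
$$L^2\le\Lambda^2\big(g(0)+\eta^2\big).\tag{1}$$
Let $A,A'$ be the sets on which the factors were neither truncated nor reweighted. It remains to show that $L\le\Gamma\eta$, and we may assume $L>0$.

**Removing the correlation.** Suppose $\rho>0$. For $|r|\le1$, let $P_r$ be the centered Gaussian law with the marginals of $(x,x')$ and with its cross-covariance multiplied by $r/\rho$. This law exists by Lemma A.1, and $P_\rho$ is the true law. Put $g(r)=\mathbb E_{P_r}\tilde F^2$.

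Fix $r\in[0,\rho]$ and consider $\sqrt r\,Y+\sqrt{1-r}\,\Xi$, where $Y\sim P_1$ and $\Xi$ are independent pairs of paths.

- If $\Xi\sim P_0$, the sum has law $P_r$.
- If $\Xi\sim P_{-\min(1,r/(1-r))}$, the sum has law $P_{(2r-1)_+}$.

Given $Y$, the function $\tilde F^2$ is a bounded kernel of rank at most $R^2$ in the two components of $\Xi$. Lemma A.2, the bound $\tilde F^4\le L^2\tilde F^2$ and Jensen's inequality give
$$\frac{g((2r-1)_+)}{R^2L^2}\le\Big(\frac{g(r)}{R^2L^2}\Big)^{1/2}.$$
Each application doubles $1-r$ until $r=0$. After $\log_2N$ applications,
$$g(\rho)\ge R^2L^2\Big(\frac{g(0)}{R^2L^2}\Big)^N.\tag{2}$$
This is also true when $\rho=0$, since then $N=1$.

**Conclusion.** If $g(0)\le\eta^2$, then (1) gives $L\le\sqrt2\Lambda\eta\le\Gamma\eta$. Otherwise (1) gives $g(0)/(R^2L^2)\ge\delta^2/(8R^4)$, so (2) gives $g(\rho)\ge2L^2\Gamma^{-2}$. The hypothesis gives $g(\rho)\le\eta^2+L^2\Gamma^{-2}$. Hence $L\le\Gamma\eta$ again. ∎

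## B Proof of the Recovery Bounds

### B.1 Retracing the input

For $0\le t<T\le1$, cut $[0,T]$ at $m=(t+T)/2$ and set
$$x''=(X_{m-s}-X_m)_{0\le s\le T-m}.$$
The paths $x''$ and $x'$ have the same law, since both are fBMs on $[0,T-m]$. The path $x''$ runs backwards along $X$ from time $m$ to time $t$. Therefore, almost surely,
$$\phi_{x'}(\phi_x(Z_0))=Z_T,\qquad\phi_{x''}(\phi_x(Z_0))=Z_t.\tag{3}$$

**Proposition B.1.** *Let Assumption 1 hold with $k\ge4$, and let $M>0$ and $\varepsilon\in(0,1]$. There is an integer $1\le R\le C\varepsilon^{-\bar p/k}$, with $C$ as in (R1), that has the following property. Let $f=\lambda h_I$ with $|I|<k$ and $0<\lambda\le1$. Let $\delta'\in(0,1)$, $\Gamma=(4R^2/\delta')^N$, $\eta\ge\varepsilon$ and $0\le t\le T\le1$. If*
$$\mathbb P\big(\|X\|_{[0,T]}\le2M,\ |f(Z_T)|>\eta\big)\le\Gamma^{-2},$$
*then*
$$\mathbb P\big(\|X\|_{[0,T]}\le M,\ |f(Z_t)|>3\Gamma\eta\big)\le2\delta' .$$

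*Proof.* The case $t=T$ is immediate. Otherwise use the cut above and define
$$F_0(x,x')=f\big(\phi_{x'}(\phi_x(Z_0))\big)\,\mathbf 1_{\|x\|\le M}\,\mathbf 1_{\|x'\|\le M}.$$
By (R1), when both indicators equal one, $\phi_x(Z_0)$ lies in a fixed cube and the $k$-th derivatives of $f\circ\phi_{x'}$ are bounded by $C$.

Divide the cube into subcubes of side at most $c\varepsilon^{1/k}$, with $c$ small. On each subcube, replace $f\circ\phi_{x'}$ by its Taylor polynomial of degree $k-1$. The coefficients depend only on $x'$, while the monomials and the indicators of the subcubes depend only on $x$. This gives a kernel $F$ of rank at most $R\le C\varepsilon^{-\bar p/k}$ with $|F-F_0|\le\varepsilon$ everywhere.

If $\|x\|,\|x'\|\le M$, then $\|X\|_{[0,T]}\le2M$. The hypothesis and (3) thus give $\mathbb P(|F|>2\eta)\le\Gamma^{-2}$. Lemma A.3, with $\mathcal E=\{|F|\le2\eta\}$, yields sets $A,A'$ such that $|F_0|\le2\Gamma\eta+\varepsilon\le3\Gamma\eta$ on $A\times A'$.

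By a union bound, $(x,x'')\in A\times A'$ with probability at least $1-2\delta'$. On $\{\|X\|_{[0,T]}\le M\}$ we have $F_0(x,x'')=f(Z_t)$ by (3). ∎

### B.2 Proof of Theorem 4.1

Let $W$ be the number of words of length less than $k$, and let $S=(S^I_{0,1})_{|I|<k}\in\mathbb R^W$. By (R3), there is $c_0>0$ with $\mathbb E\langle c,S\rangle^2\ge2c_0^2|c|^2$ for all $c$. Choose $\delta_0\in(0,1)$ such that every event of probability at most $\delta_0$ contributes at most $c_0^2$ to $\mathbb E|S|^2$. Then
$$\mathbb P(\mathcal A)\ge1-\delta_0\quad\Longrightarrow\quad\sup_{\mathcal A}|\langle c,S\rangle|\ge c_0|c|\ \text{ for all }c\in\mathbb R^W.\tag{4}$$

Choose $M$ with $\mathbb P(\|X\|>M)\le\min(\delta/3,\delta_0/2)$. We prove the bound for any $\varepsilon>0$ that satisfies
$$\mathbb E\big[e_1^2\,\mathbf 1_{\|X\|\le3M}\big]\le\varepsilon^2.\tag{5}$$
Zero terminal error is then covered by letting $\varepsilon\to0$. For $\varepsilon\ge1$ the claim follows from (R1), so let $\varepsilon<1$.

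Take $R$ from Proposition B.1 and set
$$n=\lceil\varepsilon^{-4/k}\rceil+1,\quad\tau=\frac1n,\quad T=1-\tau,\quad\delta'=\frac{\delta\delta_0}{6nW},\quad\Gamma=\Big(\frac{4R^2}{\delta'}\Big)^N.$$
Note that $\tau^{k\alpha}\le\varepsilon$ and $\Gamma^{-2}\le\delta_0/2$. Define the rescaled vectors
$$\mathbf h=(\tau^{H|I|}h_I)_{|I|<k},\qquad\hat S_{s,t}=(\tau^{-H|I|}S^I_{s,t})_{|I|<k}.$$
By self-similarity, $(\hat S_{s,s+\tau r})_{r\in[0,1]}$ has the law of the truncated signature of $X$ on $[0,r]$, $r\in[0,1]$. By (R2), on $\{\|X\|\le3M\}$,
$$|e_t-\langle\mathbf h(Z_s),\hat S_{s,t}\rangle|\le C\varepsilon\qquad\text{whenever }0\le t-s\le\tau.\tag{6}$$

**Step 1: the coefficients are small at time $T$.** Cut $[0,1]$ at $T$ and consider
$$F(x,x')=\langle\mathbf h(\phi_x(Z_0)),\hat S(x')\rangle\,\mathbf 1_{\|x\|\le2M}\,\mathbf 1_{\|x'\|\le M},$$
where $\hat S(x')$ is the rescaled signature of $x'$. This kernel has rank at most $W$, and $\mathbb EF^2\le C\varepsilon^2$ by (5) and (6).

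Apply Lemma A.3 with $\Gamma^{-2}$ in the role of $\delta$ and with $\mathcal E$ the whole space. It gives $|F|\le C\Gamma^{2N}\varepsilon$ on a set $A\times A'$ whose sides have probability at least $1-\Gamma^{-2}$. The event $\{x'\in A',\ \|x'\|\le M\}$ has probability at least $1-\delta_0$. For each fixed $x\in A$ with $\|x\|\le2M$, (4) therefore gives
$$|\mathbf h(\phi_x(Z_0))|\le\eta:=C\Gamma^{2N}\varepsilon,$$
where we take $C\geq1$. Thus every coordinate of $\mathbf h$ satisfies the hypothesis of Proposition B.1.

**Step 2: they are small on the whole grid.** Apply Proposition B.1 to the $W$ coordinates and to the $n$ times $j\tau$, $0\le j<n$. Outside an event of probability $2\delta'nW\le\delta/3$, the condition $\|X\|\le M$ implies
$$\max_{j<n}|\mathbf h(Z_{j\tau})|\le C\Gamma^{2N+1}\varepsilon .$$

**Step 3: between grid points.** By (R3), Markov's inequality and a union bound, with probability at least $1-\delta/3$,
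$$\max_{j<n}\ \sup_{j\tau\le t\le(j+1)\tau}|\hat S_{j\tau,t}|\le Cn .$$

**Combining the steps.** By (6), with probability at least $1-\delta$,
$$\sup_t|e_t|\le Cn\,\Gamma^{2N+1}\varepsilon .$$
We have $n\le3\varepsilon^{-4/k}$ and $\Gamma\le C\varepsilon^{-N(2\bar p+4)/k}$. Since $\bar p\ge2$,
$$4+(2N+1)N(2\bar p+4)\le14N^2\bar p .$$
This proves the theorem. ∎

### B.3 Proof of Corollary 4.4

Use the given $\alpha$ in Appendix A.1. On $\{\|X\|\le3M\}$, (R4) gives $\max_j|e^D_j-e_{t_j}|\le C|D|^{2\alpha-1}$. Hence (5) holds with $\varepsilon=\varepsilon_D+C|D|^{2\alpha-1}$. Apply the bound of Appendix B.2, and then (R4) once more. ∎

### B.4 Proof of Proposition 4.2

Let $\chi$ be smooth and compactly supported on $\mathbb R^d$, with $\chi(0)=1$. For $0<\lambda\le1$, put $\chi_\lambda=\lambda^{2k+1}\chi(\cdot/\lambda)$. Take a teacher with zero field and readout. Let the student be $z=(y,w)\in\mathbb R^d\times\mathbb R$, with readout $w$ and
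$$dy=dX,\qquad dw=\nabla\chi_\lambda(y)^\top dX,\qquad z_0=(0,\chi_\lambda(0)).$$
Assumption 1 holds uniformly in $\lambda$, and the chain rule gives $e_t=\chi_\lambda(X_t)$. Hence $e_0=\lambda^{2k+1}$, whereas $\varepsilon\le C\lambda^{2k+1+d/2}$. Letting $\lambda\to0$ excludes every exponent above
$$\frac{2k+1}{2k+1+d/2}=1-\frac{\bar p-2}{4k+\bar p}.\qquad∎$$

### B.5 Proof of Theorem 4.3

For $t=1$, the first claim follows from Markov's inequality and the second is trivial. Let $t<1$, and cut $[0,1]$ at $m=(1+t)/2$.

**Affine fields.** The flows exist globally and are affine (FV, Section 10.7). So $F(x,x')=h(\phi_{x'}(\phi_x(Z_0)))$ has rank at most $\bar p+1$, and $\mathbb EF^2=\varepsilon^2$. Apply Lemma A.3 with $\delta/2$ and any $\eta>\varepsilon$. Then $(x,x'')\in A\times A'$ with probability at least $1-\delta$, and $F(x,x'')=e_t$ by (3). Let $\eta$ decrease to $\varepsilon$.

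**Linear fields and $H=1/2$.** Condition on $(X_s)_{s\le t}$, and let $\tilde x$ be the increment path on $[t,m]$. The paths $\tilde x$ and $x'$ are independent Brownian motions. The kernel $h(\phi_{x'}(\phi_{\tilde x}(Z_t)))$ has rank at most $\bar p$, with square integrable factors. Under the coupling $(\tilde x,x'')$ it equals the constant $e_t$. Lemma A.2 gives
$$e_t^2\le\bar p\;\mathbb E\big[e_1^2\,\big|\,(X_s)_{s\le t}\big],$$
and we take expectations.

**Optimality.** Let $|z_0|=1$ and
$$dz=\lambda\sum_{i<j}(E_{ij}-E_{ji})z\circ dX^{ij},$$
where the $E_{ij}$ are the matrix units and each pair $(i,j)$ has its own channel. This is Brownian motion on the unit sphere, run at speed $\lambda^2$. Define the teacher in the same way on other channels. Take $\Phi=pz_0$ and $\Phi_\star=-p^\star z_0^\star$, so that $e_0^2=\bar p^2$. As $\lambda\to\infty$, the two terminal states converge in law to independent uniform points on their spheres. Thus $\mathbb Ee_1^2\to p+p^\star=\bar p$. ∎

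## C Proof of Theorem 5.2

We test the inequality along analytic arcs of parameters, as in the arc criterion of Lejeune-Jalabert and Teissier (2008). This avoids any assumption that the student's parameters are identifiable.

View $z_j$, $z_j^\star$ and $e_j$ as functions of the increments $u=(u_1,\dots,u_K)\in\mathbb R^{dK}$. Let the student's parameters depend analytically on a real variable $s$ near $0$, and fix an integer $m\ge1$. For functions that are analytic in $s$ and in their other variables, write $f\equiv g$ if their Taylor coefficients in $s$ agree up to order $m-1$. This relation is preserved by analytic substitutions and by differentiation in the other variables.

**Lemma C.1.** *If $e_K\equiv0$, then $e_j\equiv0$ for $1\le j\le K$.*

*Proof.* **Observing the state.** Let $j\in\{1,2,3\}$ and $\pi_0^\star=\pi^\star(\cdot,0)$. Define
$$O_j^\star(y)=\mathbf G^\star\big((\pi_0^\star)^{K-1-j}(y)\big)^\top\Phi_\star,$$
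and define $O_j$ likewise for the student. Set $u_{j+1}=\dots=u_{K-1}=0$ and differentiate $e_K\equiv0$ in $u_K$. This gives
$$O_j(z_j(u))\equiv O_j^\star(z_j^\star(u)).\tag{7}$$

The map $\pi_0^\star$ is a bounded perturbation of the identity, so it and its iterates are onto by Brouwer's theorem. By Sard's theorem and analyticity, they are local diffeomorphisms on dense open sets. Condition (ii) also holds on a dense open set. Hence $DO_j^\star$ has rank $p$ at some point $y_j$.

**Affine links between the states.** By (i), the affine map $\pi^\star(z_0^\star,\cdot)$ has an affine right inverse $\nu$. The $j$ increments
$$\sigma_j(y)=\big(\nu(z_0^\star),\dots,\nu(z_0^\star),\nu(y)\big)$$
hold the teacher at $z_0^\star$ for $j-1$ steps and then send it to $y$.

Put $\Psi_j(y)=z_j(\sigma_j(y))$. This map is affine in $y$, because an update is affine in its increment. By (7), $O_j\circ\Psi_j\equiv O_j^\star$. Since $p=p^\star$, the chain rule at $s=0$ shows that $\Psi_j$ is invertible and that $O_j$ is an immersion at $\Psi_j(y_j)$. For small $s$, we thus have $|O_j(y)-O_j(y')|\ge c|y-y'|$ near that point.

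For $u$ near $\sigma_j(y_j)$ and $s$ small, both $z_j(u)$ and $\Psi_j(z_j^\star(u))$ lie in this neighborhood. Their images under $O_j$ differ by $O(s^m)$. Therefore
$$z_j(u)\equiv\Psi_j(z_j^\star(u)),\tag{8}$$
first for these $u$, and then for all $u$ by analyticity of the Taylor coefficients. Evaluating (8) at index $j+1$, on $\sigma_j(y)$ followed by one more increment $v$, gives
$$\pi(\Psi_j(y),v)\equiv\Psi_{j+1}(\pi^\star(y,v)),\qquad j=1,2.\tag{9}$$
With $L_j=\Psi_j^{-1}\circ\Psi_{j+1}$, these two identities imply
$$\pi^\star(L_1(y),v)\equiv L_2(\pi^\star(y,v)).\tag{10}$$

**The links agree at $s=0$.** Write $\mathbf G^\star_{li}(y)=\tanh(a_{li}^\top y+b_{li})$. By (ii), the vectors $a_{li}$ span $\mathbb R^p$.

Take $s=0$ and $v=0$ in (9). Both time fields are bounded, so $\Psi_j$ and $\Psi_{j+1}$ have the same linear part. Thus $L_1$ and $L_2$ are translations. The part of (10) that is linear in $v$ then reads $\mathbf G^\star\circ L_1=\mathbf G^\star$. As tanh is injective and the $a_{li}$ span, $L_1=\mathrm{id}$. Then (10) gives $L_2=\mathrm{id}$.

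**They agree up to order $m-1$.** Otherwise, for some $1\le r<m$, we have $L_j=\mathrm{id}+s^r\ell_j+O(s^{r+1})$, where $\ell_1,\ell_2$ are affine and not both zero. Let $J$ be the linear part of $\ell_2$. The terms of (10) that have order $s^r$ and are linear in $v$ give
$$\tanh'(a_{li}^\top y+b_{li})\;a_{li}^\top\ell_1(y)=\sum_{l'}J_{ll'}\tanh(a_{l'i}^\top y+b_{l'i}).$$

Suppose $a_{li}\ne0$. Restrict this identity to a real line $y+\lambda a_{li}$, and continue it meromorphically in $\lambda$. The right side has at most simple poles, whereas the factor $\tanh'$ has infinitely many double poles. The affine function $\lambda\mapsto a_{li}^\top\ell_1(y+\lambda a_{li})$ must vanish at all of them, so it is identically zero.

Since the $a_{li}$ span, $\ell_1=0$. The terms of order $s^r$ in (10) now give $\ell_2\circ\pi^\star=0$. As $\pi^\star$ is onto, $\ell_2=0$, a contradiction. Hence $\Psi_1\equiv\Psi_2$.

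**Conclusion.** By (8), (9) and induction, $z_j\equiv\Psi_1(z_j^\star)$ for all $1\le j\le K$. Evaluating $e_K\equiv0$ at $\sigma_K(y)$, defined as above with $K$ increments, gives $\Phi^\top\Psi_1(y)\equiv\Phi_\star^\top y$ for all $y$. Hence $e_j\equiv0$ for all $j\ge1$. ∎

*Proof of Theorem 5.2.* The increments of $X$ on the grid have a positive density on $\mathbb R^{dK}$. Let $\mathcal B$ be a closed ball of probability at least $1-\delta/2$. The functions
$$\mathcal L(\theta)=\mathbb E[e_K^2\mathbf 1_{\mathcal B}],\qquad\mathcal M(\theta)=\sum_{j=1}^K\mathbb E[e_j^2\mathbf 1_{\mathcal B}]$$
are real analytic on the whole parameter space. We claim that $\mathcal M\le C\mathcal L$ on $\Theta$ for some $C$.

If not, compactness of $\Theta$ gives a point $(\theta_0,0)$ in the closure of the semianalytic set $\{(\theta,\lambda):\mathcal L(\theta)<\lambda\mathcal M(\theta)\}$. By the curve selection lemma (Łojasiewicz, 1965), there is an analytic arc $(\theta(s),\lambda(s))$ that starts at $(\theta_0,0)$ and lies in this set for small $s>0$.

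Along the arc, $\mathcal M>0$ for small $s>0$. So there is a lowest order $m-1\ge0$ at which some $e_j$ has a Taylor coefficient that is not identically zero in $u$. Then $\mathcal M=O(s^{2m-2})$ and $\lambda=O(s)$, whence $\mathcal L=O(s^{2m-1})$. The coefficient of $e_K$ of order $m-1$ therefore vanishes on $\mathcal B$, and so everywhere. Thus $e_K\equiv0$, and Lemma C.1 contradicts the choice of $m$. This proves the claim.

By Markov's inequality, $\max_{1\le j\le K}e_j^2\le(2C/\delta)\,\mathbb Ee_K^2$ with probability at least $1-\delta$. ∎
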